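# Link Recommendations for PageRank Fairness under Rejections: A Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Link recommendations can raise the share of PageRank that a group receives, but users may reject them. Tsioutsiouliklis et al. (WWW 2022) proposed the rule E_FREC, which ranks links by acceptance probability times fairness gain. We determine how far its worst-case performance can be improved. We consider directed graphs with $n$ nodes and a fixed restart probability. Each user receives at most one recommendation from a list of candidate links and rejects it independently with probability at most $r$. The benchmark is the expected fairness gain of the best adaptive policy.

We show that one round of E_FREC has approximation ratio $\Theta(n)$, and we give a polynomial-time policy with ratio $1+O(r\sqrt n+r^2n)$. Our main result is a nearly matching lower bound. For constant $r\in(0,1)$, and for $r\approx n^{-\delta}$ with $0<\delta<1/2$, approximation within $r^2n^{1-\varepsilon}$ is PSPACE-hard for every small constant $\varepsilon>0$. The boundary between near-optimal recommendation and polynomial inapproximability is therefore at $r=n^{-1/2}$.

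**KEYWORDS:** PageRank, link recommendations, algorithmic fairness, hardness of approximation

## 1 INTRODUCTION

A network is PageRank-unfair to a group if the group holds too little of the total PageRank weight. Tsioutsiouliklis, Pitoura, Semertzidis and Tsaparas [17] proposed to correct this by recommending links, and derived the exact fairness gain of a link. Since a recommendation helps only if it is accepted, their algorithm E_FREC multiplies this gain by the acceptance probability. They evaluate E_FREC experimentally and give no approximation guarantee.

In this paper, we ask how much better an efficient recommender can do. A recommender can plan, by strengthening a node before directing others to it. It can also adapt, by waiting for some answers before it approaches other users. If nobody rejects, the best plan can be computed in polynomial time [4]. With rejections, that plan can do harm, because one link may be useful only if another is accepted.

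We show that the answer depends on $r^2n$, where $r$ bounds the rejection probability of the candidate links. For a fixed restart probability and one recommendation per user, our contributions are as follows:

- We prove that the worst-case ratio of one round of E_FREC is $\Theta(n)$, even when $r=0$.
- We give a polynomial-time policy with ratio $1+O(r\sqrt n+r^2n)$. This tends to 1 when $r=o(n^{-1/2})$, although many users may still reject.
- We prove that approximation within $r^2n^{1-\varepsilon}$ is PSPACE-hard, both for constant $r\in(0,1)$ and for $r\approx n^{-\delta}$ with $0<\delta<1/2$. This holds even if all candidate links have the same acceptance probability.

In these ranges of $r$, the guarantee of E_FREC can thus be improved by a factor of order $1/r^2$ and, up to $n^\varepsilon$, no further, unless BPP = PSPACE. In particular, E_FREC is essentially worst-case optimal when every candidate link is accepted with probability 0.99.

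Section 2 reviews related work, and Section 3 defines the problem. Section 4 analyzes the algorithms, Section 5 proves the lower bound, and Section 6 concludes.

## 2 RELATED WORK

To our knowledge, no approximation guarantee or hardness result was known for PageRank fairness with recommendations that may be rejected.

**PageRank fairness.** Fairness has been pursued by changing the algorithm [18], adding links [17], rewiring links [10], and reweighting them [20]. Gupta et al. [7] prove that matching prescribed PageRank scores with a budget of new edges is NP-hard to approximate within any constant. Apart from the acceptance-aware variants in [17], these methods assume that the chosen changes take place.

**PageRank optimization.** Csáji et al. [3] and Fercoq et al. [4] optimize out-links in polynomial time through Markov decision processes (MDPs), provided that no constraint couples different nodes. We have no such constraint either, so our hardness is caused by rejections. Our algorithm starts from the MDP solution. Its analysis uses the performance difference identity [9] and a largest-gap argument of the kind used to analyze policy iteration [21].

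**Uncertain acceptance.** Acceptance probabilities appear in centrality-aware recommendation [13]. The closest model to ours is that of Grand-Clément and Pauphilet [6], who study MDP recommendations that are only partly followed. They show that rare deviations can be very harmful, and that the problem is again an MDP if adherence is redrawn at every time step. In our problem, each user answers once, and the recommender sees the answer.

**Hardness of stochastic optimization.** Golovin and Krause [5] prove near-linear inapproximability for general adaptive maximization. PSPACE-hardness through games against nature goes back to Papadimitriou [11], and was extended to approximation in [2, 12]. In those games the order of the moves is prescribed. A recommender chooses the order freely, so our reduction must enforce it. We do so with a quadratic scoring rule, an idea due to Brier [1].

## 3 DEFINITIONS

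### 3.1 PageRank and Fairness Gain

Let $G=(V,E)$ be a directed graph with $n$ nodes and transition matrix $\mathbf P$. A node without out-links moves to a uniformly random node. The restart probability $\gamma\in(0,1)$ is a rational constant, and $\beta=1-\gamma$. The PageRank vector is $\mathbf p^T=\frac{\gamma}{n}\mathbf 1^T(\mathbf I-\beta\mathbf P)^{-1}$.

Nodes in the target group $S$ are *red*, and the others are *blue*. We write $f(v)$ for the personalized PageRank that $v$ allocates to $S$. The vector $f$ is the unique solution of
$$f=\gamma\mathbf 1_S+\beta\mathbf Pf, \tag{1}$$
and $\mathbf p(S)=\frac1n\sum_vf(v)$. The *fairness gain* of a change from $G$ to $G'$ is $\mathbf p'(S)-\mathbf p(S)$, where primes refer to $G'$. We use the following standard facts.

**Lemma 3.1.** *Let $a=(\mathbf P'-\mathbf P)f$.*

1. *The fairness gain is $\frac\beta\gamma\sum_x\mathbf p'(x)a(x)$.*
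2. *If $a\ge0$, then $f'\ge f$ and the gain is at least $\frac\beta n\sum_xa(x)$.*
3. *There is a number $hit(x)$, independent of the out-links of $x$, such that $\gamma\, hit(x)\le\mathbf p(x)\le hit(x)$.*

*Proof.* Equation 1 gives $f'-f=\beta(\mathbf I-\beta\mathbf P')^{-1}a$. Averaging the entries gives (1). The inverse is $\sum_{t\ge0}(\beta\mathbf P')^t\ge\mathbf I$, which gives (2). For (3), let $hit(x)$ be the probability that a walk from a uniform node reaches $x$ before restarting. Then $\mathbf p(x)$ is $hit(x)$ times the personalized PageRank that $x$ allocates to itself, which lies in $[\gamma,1]$. □

### 3.2 Recommendations That May Be Rejected

As in [17], each missing link $(x,y)$ has an acceptance probability $p_A(x,y)$. It is a *candidate* if $p_A(x,y)>0$. An instance has *rejection bound* $r$ if every candidate has $p_A(x,y)\ge1-r$.

A *policy* repeatedly chooses a user $x$ who has not yet received a recommendation, and recommends a candidate $(x,y)$. The link is added permanently with probability $p_A(x,y)$, independently of the past. The policy sees the answer and may stop at any time.

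Let OPT be the largest expected fairness gain of a policy. A policy has *ratio* $\alpha$ if its expected gain is at least $\mathrm{OPT}/\alpha$. We address two questions.

**What does E_FREC guarantee?** We analyze one round. Each user $x$ is offered the link that maximizes $p_A(x,y)$ times the gain of adding $(x,y)$ alone to $G$, provided that this product is positive.

**What can any efficient policy guarantee?** We seek the best ratio as a function of $n$ and $r$.

## 4 RECOMMENDATION ALGORITHMS

### 4.1 The Ratio of E_FREC

**Theorem 4.1.** *E_FREC has ratio $n/\gamma^2$. For every constant $r\in[0,1)$, there are instances with rejection bound $r$ on which its expected gain is $O(\mathrm{OPT}/n)$.*

*Proof.* Let $adv(x,y)$ be the value of $a(x)$ in Lemma 3.1 when $(x,y)$ is added to $G$. Let $A_x=\max(0,\max_yp_A(x,y)\,adv(x,y))$. Lemma 3.1(1) and $\mathbf p'(x)\le1$ give $\mathrm{OPT}\le\frac\beta\gamma\sum_xA_x$.

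The gain of $(x,y)$ alone is $\frac\beta\gamma\mathbf p'(x)\,adv(x,y)$. By Lemma 3.1(3), $\mathbf p'(x)$ varies with $y$ by a factor of at most $1/\gamma$. The link chosen by E_FREC therefore has $p_A(x,y)\,adv(x,y)\ge\gamma A_x$. By Lemma 3.1(2), the expected gain is at least $\frac{\beta\gamma}n\sum_xA_x$.

For the example, take a red 2-cycle and a blue 2-cycle, and let all other nodes be blue. Nodes $x$ and $y$ each have one link, into the blue cycle. A path of length $O(\log n)$ leads from a node $w$ into the red cycle, so that $0<f(w)\le1/n$. Every remaining node links only to $x$. The candidates are $(x,y)$, $(x,w)$ and a link from $y$ to the red cycle, each accepted with probability $1-r$.

E_FREC offers $(x,w)$ to $x$ and gains at most $2/n$ in total. Recommending the other two candidates gains at least $(1-o(1))(1-r)^2\beta^3/4$ in expectation. □

### 4.2 Following an Optimal Plan in a Safe Order

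Consider the MDP in which each node adds either one candidate link or none. A finite discounted MDP has a deterministic policy that is optimal from all states at once, and linear programming finds it in polynomial time [14]. We call its links the *plan*, and use stars for the graph that contains them all. Every graph that a policy can produce has $f'\le f^*$. Hence
$$\mathrm{OPT}\le\Gamma:=\mathbf p^*(S)-\mathbf p(S).$$

Algorithm 1 begins the plan in an order that allows it to stop without loss. The subscript $t$ refers to the graph after $t$ accepted links.

> **Algorithm 1** Safe Order, with parameter $L\ge1$
>
> 1. Compute the plan and $f^*$.
> 2. For $t=0,\dots,L-1$: if $f_t=f^*$, stop. Otherwise, recommend the planned link of a node that maximizes $f^*-f_t$. If it is rejected, stop.
> 3. Let $\lambda=\max_v(f^*(v)-f_L(v))$. If $\mathbf p^*(S)-r\lambda/\gamma^2>\mathbf p_L(S)$, recommend all remaining planned links.

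**Theorem 4.2.** *On instances with rejection bound $r<1$, Algorithm 1 has ratio*
$$(1-r)^{-L}\Big(1+\frac{rn}{\gamma^3L}\Big).$$

*Proof.* Let $x$ attain $\lambda_t=\max_v(f^*(v)-f_t(v))>0$. By Equation 1,
$$\lambda_t=\beta\big((\mathbf P^*-\mathbf P_t)f_t\big)(x)+\beta\big(\mathbf P^*(f^*-f_t)\big)(x).$$
The last term is at most $\beta\lambda_t$, so the first is at least $\gamma\lambda_t$. Thus $x$ has a planned link that is still missing. By Lemma 3.1(2), adding it decreases no entry of $f_t$ and gains at least $\gamma\lambda_t/n$. So $\lambda_t$ is nonincreasing, and stopping in Step 2 never gives a negative gain.

With probability at least $(1-r)^L$, Step 2 meets no rejection. Condition on this event. If the algorithm stops because $f_t=f^*$, it gains $\Gamma$. Otherwise it reaches Step 3 with a gain $A\ge L\gamma\lambda/n$.

Suppose that all remaining planned links are recommended, and let $G'$ be the result. For a node $x$ that rejects, $f^*\ge f_L$ implies
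$$\beta\big((\mathbf P^*-\mathbf P')f^*\big)(x)=f^*(x)-\gamma\mathbf 1_S(x)-\beta(\mathbf P_Lf^*)(x)\le f^*(x)-f_L(x)\le\lambda.$$
For all other nodes the left side is zero. Applying Lemma 3.1(1) to $G^*$ and $G'$ gives
$$\mathbf p^*(S)-\mathbf p'(S)\le\frac\lambda\gamma\sum_x\mathbf p'(x)\,\mathbb 1(x\text{ rejects}).$$
Since $hit'(x)$ is independent of the answer of $x$,
$$\mathbb E[\mathbf p'(x)\mathbb 1(x\text{ rejects})]\le r\,\mathbb E[hit'(x)]\le\frac r\gamma\mathbb E[\mathbf p'(x)].$$
The expected gain of $G'$ is therefore at least $B=\Gamma-r\lambda/\gamma^2$. Step 3 obtains at least $\max(A,B)$ in expectation, and $\Gamma\le B+\frac{rn}{\gamma^3L}A$. □

**Corollary 4.3.** *There is a polynomial-time policy with ratio $1+O(r\sqrt n+r^2n)$ on instances with rejection bound $r$. The implicit constant depends only on $\gamma$.*

*Proof.* If $r>1/2$, use E_FREC. Otherwise use Algorithm 1, noting that $(1-r)^{-L}\le e^{2rL}$. For $r\le n^{-1/2}$, the choice $L=\lceil\sqrt n\rceil$ gives ratio $1+O(r\sqrt n)$. For larger $r$, the choice $L=\lceil1/r\rceil$ gives ratio $O(r^2n)$. □

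### 4.3 Several Links per User

**Corollary 4.4.** *Let $k$ be a constant. Corollary 4.3 also holds if each user $x$ may be offered up to $k_x\le k$ distinct links, accepted independently. The implicit constant then also depends on $k$.*

*Proof.* If $x$ has out-degree $d_x$ and adds links to a nonempty set $U$, then
$$a(x)=\frac1{d_x+|U|}\sum_{y\in U}\big(f(y)-(\mathbf Pf)(x)\big).$$
Hence $\mathrm{OPT}\le k\frac\beta\gamma\sum_{x:k_x\ge1}A_x$, and E_FREC suffices if $kr>1/2$.

Otherwise, let the MDP actions be sets of at most $k_x$ links. In Step 2, offer the planned links of $x$ in decreasing order of $f_t(y)$. The whole set has $a(x)>0$, so every prefix has $a(x)\ge0$, and stopping is still safe.

In Step 3, every planned target $y$ of a remaining user $x$ has $f^*(y)\ge(\mathbf Pf^*)(x)$, since otherwise dropping $y$ would improve the plan. Thus $(\mathbf P'f^*)(x)\ge(\mathbf P_Lf^*)(x)$, whichever links $x$ accepts. The proof of Theorem 4.2 now applies with $kr$ in place of $r$. □

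## 5 THE LIMITS OF LINK RECOMMENDATION

In this section, we return to one recommendation per user and show that the term $r^2n$ is essentially unavoidable.

**Theorem 5.1.** *Let $r$ be a rational constant in $(0,1)$ and put $\delta=0$, or let $r=1/\lfloor n^\delta\rfloor$ for a rational constant $\delta\in(0,1/2)$. Fix $0<\varepsilon<1/2-\delta$. On instances in which every candidate is accepted with probability exactly $1-r$, it is PSPACE-hard to distinguish*
$$\mathrm{OPT}\ge rn^{-\varepsilon}\qquad\text{from}\qquad\mathrm{OPT}\le\frac{n^\varepsilon}{rn}.$$

**Corollary 5.2.** *For these $r$ and any constant $0<\varepsilon<1-2\delta$, no randomized polynomial-time policy has ratio $r^2n^{1-\varepsilon}$, unless BPP = PSPACE.*

*Proof.* Apply Theorem 5.1 with $\varepsilon/3$. The expected gain of such a policy is at least $n^{2\varepsilon/3}/(rn)$ in the first case and at most $n^{\varepsilon/3}/(rn)$ in the second. Polynomially many simulations distinguish the two. □

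The two bounds in the theorem have a simple meaning. About $1/r$ users are needed to produce one unpredictable bit, and that bit moves their average value by about $r$. A central node can turn this signal into a gain of about $r$, but only if the recommender plays a hard game well. Otherwise, the recommender gains only what the roughly $1/r$ participants contribute themselves, which is about $1/(rn)$.

Throughout, let $m=\lceil1/r\rceil$ and $q=(1-r)^m$. Then $1\le rm\le2$ and $q_0\le q\le1/e$ for a rational constant $q_0>0$. Implicit constants may depend on $\gamma$, and on $r$ when $r$ is constant.

### 5.1 A Game with a Prescribed Order

The *ordered game* has $T$ steps. In step $i$, the player chooses a bit $d_i$ and then sees an independent coin $c_i$ with $\Pr[c_i=1]=q$. The *outcome* $o_i$ is $d_i$ if $c_i=1$, and $\bot$ otherwise. There are $s$ constraints, each on at most three outcomes. The next lemma follows from IP = PSPACE and is proved in Appendix A.

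**Lemma 5.3.** *Fix $q_0$ and a language in PSPACE. An input of length $N$ can be mapped in polynomial time to an ordered game such that, for every $q\in[q_0,1/e]$:*

1. *for a positive input, some strategy always satisfies all constraints;*
2. *for a negative input, every strategy violates a constraint with probability at least $1/2$.*

We fix this game and set $K=\kappa NsT^2$, where $\kappa$ is a sufficiently large integer constant.

### 5.2 Enforcing the Order

The *block game* has $T+2$ blocks of $m$ slots each. Every slot has an independent coin that rejects with probability $r$. The player probes all slots in any adaptive order. To probe a slot, the player writes a label $(j,d)\in\{0,\dots,T\}\times\{0,1\}$ on it and then sees its coin.

A block is *alive* until one of its slots is seen to reject. Let $c_i$ indicate that block $i$ is alive at the end, so $\Pr[c_i=1]=q$. After the play, a uniformly random *representative* slot $u_i$ is drawn in each block. Its label is $(j_i,d_i)$, and the outcomes $o_1,\dots,o_T$ are defined as before. Put
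$$z_0=c_{T+1},\quad z_1=c_{T+2},\quad Pre(i)=\{h\le T:h<i\},\quad t_i=\sum_{h\in Pre(i)}c_h.$$

The *level* of block $i$ is $\ell_i=c_i(1+z_{d_i})$ for $i\le T$, and $\ell_i=c_i$ for $i>T$. Its weight is $W_i=W:=\lceil4/q_0^2\rceil$ for $i\le T$, and $W_i=W(1+4s+2WK)$ for $i>T$. For a constraint $C$, let $\mathcal B(C)$ consist of its steps together with $T+1$ and $T+2$. The payoff is
$$\begin{aligned}\Pi={}&\sum_C\Big[(1-z_0)z_1\mathbb 1(o\text{ satisfies }C)+\sum_{i\in\mathcal B(C)}\ell_i^2\Big]\\&+\sum_iW_i\Big[K^3c_i+c_i\big(t_i^2-(t_i-j_i)^2\big)+K\ell_i\Big].\end{aligned}\tag{2}$$
Note that $|\Pi|=O(K^4)$.

The label $j_i$ is a forecast of $t_i$, so probing a block early is penalized. The last two blocks solve a different problem. In a network, a target with larger $f$ is always preferable, so the two bits cannot be encoded by two fixed values. We encode them by the identically distributed lotteries $z_0$ and $z_1$. When $(z_0,z_1)=(0,1)$, the levels $0,1,2$ reveal the outcomes $\bot,0,1$.

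Let $s_h$ be the number of constraints that involve step $h$, and let $\varphi_h(\ell)=s_h\ell^2+WK\ell$. Let $viol$ be the number of violated constraints. Then
$$\Pi=\Pi_0+\sum_{h\le T}\varphi_h(\ell_h)-(1-z_0)z_1\,viol-\sum_iW_ic_i(t_i-j_i)^2,\tag{3}$$
where $\Pi_0$ depends only on $c_1,\dots,c_{T+2}$. Define
$$\mu=\mathbb E\Pi_0+q\sum_{h\le T}\mathbb E\varphi_h(1+z_0),\qquad g=q_0/4.$$
The number $\mu$ is an explicit polynomial in $q$ of degree at most three, and does not depend on the strategy.

**Lemma 5.4.** *For a positive input, some strategy that uses a single label within each block has $\mathbb E\Pi=\mu$. For a negative input, every strategy has $\mathbb E\Pi\le\mu-g$.*

*Proof.* For a positive input, probe the blocks in order, set $j_i=t_i$, and choose $d_i$ by Lemma 5.3(1). Both penalties in Equation 3 vanish. The bits $d_1,\dots,d_T$ are independent of $z_0,z_1$, so $\mathbb E\Pi=\mu$.

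For a negative input, it suffices to consider a deterministic strategy. For $h\in Pre(i)$, let $I_{hi}$ be the probability that $u_i$ is probed before $u_h$ and that both blocks are alive when $u_i$ is labeled. We bound the last three terms of Equation 3 in terms of these probabilities.

*Forecasts.* Fix a slot of block $i$ and condition on the history up to the moment it is labeled. The variables $c_1,\dots,c_{T+2}$ remain independent. If block $i$ is alive, then $c_i=1$ with conditional probability at least $q$. If block $h$ is alive and has $k_h$ unprobed slots, the conditional variance of $c_h$ is
$$(1-r)^{k_h}\big(1-(1-r)^{k_h}\big)\ge q(1-e^{-k_h/m})\ge\frac{qk_h}{2m}.$$
Here $k_h/m$ is the conditional probability that $u_h$ is unprobed. The mean squared error of any forecast of $t_i$ is at least the sum of these variances over $h\in Pre(i)$. Averaging over the slots of block $i$ gives
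$$\mathbb E[c_i(t_i-j_i)^2]\ge\frac{q^2}2\sum_{h\in Pre(i)}I_{hi}.\tag{4}$$

*Hiding later blocks.* Let $h\le T$, and let $J$ be a set of blocks after $h$. Rerun the strategy with all coins in the blocks $J\cup\{h\}$ replaced by acceptances. Let $d_h^J$ be the bit that it then writes on $u_h$.

If $c_h=1$ and $d_h\ne d_h^J$, then some slot in a block of $J$ rejected before $u_h$ was probed. When the first such slot was labeled, its block and block $h$ were both alive. Each slot rejects with conditional probability $r$. A union bound over slots gives
$$\Pr[c_h=1,\ d_h\ne d_h^J]\le rm\sum_{i\in J}I_{hi}\le2\sum_{i\in J}I_{hi}.\tag{5}$$

*Levels.* Take $J=\{T+1,T+2\}$. The pair $(c_h,d_h^J)$ is independent of $(z_0,z_1)$. With $d_h^J$ in place of $d_h$, the expectation of $\varphi_h(\ell_h)$ would therefore be $q\,\mathbb E\varphi_h(1+z_0)$. Since $0\le\varphi_h(\ell_h)\le4s+2WK$, Equation 5 gives
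$$\mathbb E\varphi_h(\ell_h)\le q\,\mathbb E\varphi_h(1+z_0)+2(4s+2WK)\sum_{i>T}I_{hi}.\tag{6}$$

*Constraints.* Now, for each $h$, let $J$ contain all blocks after $h$. Then $d_h^J$ depends only on $u_h$ and the coins of earlier blocks. These bits form a randomized strategy for the ordered game, whose player can sample the coins of block $h$ conditionally on $c_h$ after seeing $c_h$. This strategy violates a constraint with probability at least $1/2$, independently of $(z_0,z_1)$. By Equation 5,
$$\mathbb E[(1-z_0)z_1\,viol]\ge\frac{q(1-q)}2-2\sum_i\sum_{h\in Pre(i)}I_{hi}.\tag{7}$$

Substitute Equations 4, 6 and 7 into Equation 3. The coefficient of $I_{hi}$ is $2-W_iq^2/2$ for $i\le T$, and $2(1+4s+2WK)-W_iq^2/2$ for $i>T$. Neither is positive. Hence $\mathbb E\Pi\le\mu-q(1-q)/2\le\mu-g$. □

Let $\overline\Pi$ be the average of $\Pi$ over the choice of representatives. Repetition turns the gap in expectation into a gap with high probability. The proof is in Appendix B.

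**Lemma 5.5.** *Consider $K^9$ independent copies of the block game. Each of the following holds with probability $1-e^{-\Omega(K)}$.*

1. *For a positive input, the strategy of Lemma 5.4 makes the mean of $\overline\Pi$ over the copies at least $\mu-g/8$.*
2. *For a negative input, this mean is at most $\mu-7g/8$ under any given strategy, even one that interleaves the copies adaptively.*

### 5.3 From the Game to a Network

We describe the network through a *scheme*. Let $\nu=\beta^3/4$. A scheme consists of *teams*, each with a set of members, a constant *default*, and a list of *options*. An option is an affine function of the team values whose linear coefficients are nonnegative and sum to at most $\nu$.

Each member holds either the default or one option. The value of a team is the average value of what its members hold. These equations define a contraction, so they have a unique solution. The following lemma is proved in Appendix C.

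**Lemma 5.6.** *Let $D$ and $\Lambda$ be positive integers. Suppose that all numbers in a scheme are multiples of $1/D$, and that defaults and constant terms have absolute value at most $\Lambda$. One can construct, in time polynomial in its size, a graph with*
$$O(\Lambda D^2\cdot\#\text{teams}+\#\text{options}+\#\text{members})$$
*nodes, all of positive out-degree, such that:*

1. *The members are nodes, and only they have candidates. A member has one candidate per option of its team. It holds that option if it accepts the link, and holds the default if it accepts no link.*
2. *A member whose holding has value $y$ has $f=b+\beta^2y/(20\Lambda)$, where $b$ is a constant for its team.*

Let $\rho$ be $1-r$ rounded up to a multiple of $K^{-5}$. For $Y=(Y_1,\dots,Y_{T+2})$ and a label $(j,d)$, define
$$F_{i,j,d}(Y)=1+K^{-3}\Big(2j\sum_{h\in Pre(i)}Y_h-j^2\Big)+K^{-2}\big(1+\mathbb 1(i\le T)\,Y_{T+1+d}\big).$$
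For a constraint $C$ and $v\in\{0,1,2\}^{\mathcal B(C)}$, define
$$H_{C,v}(Y)=sat_C(v)+\sum_{i\in\mathcal B(C)}\big(2v_iK^2(Y_i-1)-v_i^2\big).$$
Here $sat_C(v)=1$ if $(v_{T+1},v_{T+2})=(0,1)$ and the other entries satisfy $C$ when $0,1,2$ are read as $\bot,0,1$. Otherwise $sat_C(v)=0$.

Each of the $K^9$ copies of the block game gets its own teams:

| Team | Members | Default | Options | Value |
|---|---|---|---|---|
| Block $i$ | its $m$ slots | $-2m/(\nu\rho)$ | $F_{i,j,d}(Y)/(\nu\rho)$, for all $(j,d)$ | $X_i$ |
| Filter $i$ | $K^{11}$ | $0$ | $\nu X_i$ | $Y_i$ |
| Gate $C$ | $K^{11}$ | $0$ | $\nu H_{C,v}(Y)/(20K^2)$, for all $v$ | $Z_C$ |

The *score* of a copy is
$$\frac{20K^2}{\nu\rho}\sum_CZ_C+\sum_iW_iK^3Y_i.$$
Its coefficients sum to $O(K^4)$. Choose a multiple $\tau$ of $1/K$ within $g/8$ of $\mu-g/2$. One last team has a single member $x$. Its default is $K^{-5}\tau$, and its only option is $K^{-5}$ times the mean score of the copies. For large $\kappa$, every option has coefficient sum at most $\nu$.

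All candidates have the same acceptance probability, so we may draw one hidden coin per user in advance. Let $\mathcal E$ be the event that, in every filter and gate team, the fraction of accepting coins is within $K^{-5}$ of $1-r$. By Hoeffding's inequality [8], $\Pr[\mathcal E]\ge1-e^{-\Omega(K)}$.

A recommendation to a slot is a probe in the block game. Slots that a policy skips are regarded as probed at the end, with arbitrary labels. The next lemma, proved in Appendix D, says that the network computes the payoff.

**Lemma 5.7.** *On the event $\mathcal E$, the following hold in every copy.*

1. *Under every policy, the final score is at most $\overline\Pi+g/8$.*
2. *If all slots have received recommendations, with a single label within each block, then the policy can make recommendations to the filters and gates that give a score of at least $\overline\Pi-g/8$.*

*Proof of Theorem 5.1.* Let $n=K^a$ for a large integer constant $a$. This determines $r$ and $m$. Lemma 5.6 applies with $\Lambda=O(m)$ and $D=K^{O(1)}$. It gives a graph with $n_0\le mK^c$ nodes, where the constant $c$ does not depend on $a$. Choose $a$ so that $K^{c+6}\le n^\varepsilon$. Then $n_0\le n/2$.

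Add $n-n_0$ blue nodes, each with a single link to $x$. They do not affect $f$ on the other nodes. If $x$ accepts its link, the value of $f$ at each new node changes by
$$\frac{\beta^3}{20\Lambda K^5}\,(\text{mean score}-\tau),$$
and otherwise it does not change. The prefactor is $\Theta(rK^{-5})$. The other nodes contribute at most $n_0/n$ to the gain in absolute value.

For a positive input, play every copy as in Lemmas 5.5(1) and 5.7(2). With probability $1-e^{-\Omega(K)}$, the mean score is at least $\mu-g/4\ge\tau+g/8$. Recommend the link of $x$ only in this case. Since $n_0/n\le n^\varepsilon/(rn)\le rn^{-\varepsilon}$ for large $K$,
$$\mathrm{OPT}\ge\Omega(rK^{-5})-n_0/n\ge rn^{-\varepsilon}.$$

For a negative input, take any policy. Once its own randomness and all coins outside the blocks are fixed, it is an interleaved strategy for the block games. By Lemmas 5.5(2) and 5.7(1), the final mean score is at most $\mu-3g/4<\tau$ with probability $1-e^{-\Omega(K)}$. In that case no new node gains. Hence
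$$\mathrm{OPT}\le n_0/n+e^{-\Omega(K)}\le\frac{n^\varepsilon}{rn}.$$
The construction takes polynomial time. □

## 6 CONCLUSIONS

We studied the expected PageRank fairness gain of recommendations that may be rejected. With one recommendation per user, an efficient policy is asymptotically optimal when $r=o(n^{-1/2})$. For $r\approx n^{-\delta}$ with $0<\delta<1/2$, and for constant $r\in(0,1)$, the best efficient ratio is $r^2n$ up to a factor $n^\varepsilon$, unless BPP = PSPACE.

These are worst-case statements about multiplicative approximation. The hard instances use candidate lists and have polynomially small gains. We leave open the case in which every missing link is a candidate with the same acceptance probability, and approximation within a constant additive error.

## A PROOF OF LEMMA 5.3

We use IP = PSPACE [15, 16] in the following standard form. Every language in PSPACE has an interactive proof of polynomial length in which the verifier sends fair coins and then evaluates a polynomial-time predicate of the input and the transcript. On positive inputs, some prover is always accepted. On negative inputs, every prover is accepted with probability at most $1/8$.

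Replace each fair coin by $b$ pairs of coins of bias $q$, and use the first bit of the first unequal pair [19]. Let the verifier accept if some coin has no unequal pair. For a suitable $b=O(\log N)$, this has probability at most $1/8$ for all $q\in[q_0,1/e]$.

Express the verdict as a 3CNF formula with auxiliary variables that the prover sets last. We now have an ordered list of chance variables and choice variables. On positive inputs, the prover can always satisfy the formula. On negative inputs, it succeeds with probability at most $1/4$.

Give each chance variable one step of the ordered game, and read its value as $\mathbb 1(o_i\ne\bot)$. Give each choice variable $b'=O(\log N)$ consecutive steps. For each clause, and each selection of one step for each of its choice variables, create a constraint. The constraint holds if a selected choice step has outcome $\bot$, or if the values read from the outcomes satisfy the clause.

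On a positive input, the player repeats the prover's bit in all $b'$ steps, and every constraint holds.

On a negative input, assign each choice variable its first outcome other than $\bot$, or 0 if there is none. This value is fixed before any later chance variable is seen, so it defines a legal randomized prover. For a suitable $b'$, the probability that some choice variable has only $\bot$ outcomes is at most $1/8$. Outside this event, satisfying all constraints implies satisfying the formula. The success probability is thus at most $1/4+1/8<1/2$. □

## B PROOF OF LEMMA 5.5

Let $M=K^9$, and let $R=O(K^4)$ be the length of an interval that contains all values of $\overline\Pi$. Part (1) is Hoeffding's inequality.

For part (2), fix $\theta>0$. For a history $\omega$ of one copy, let $U(\omega)$ be the largest conditional expectation of $e^{\theta\overline\Pi}$ over all ways to continue that copy. By Lemma 5.4 and Hoeffding's lemma [8],
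$$U(\emptyset)\le\exp\big(\theta(\mu-g)+\theta^2R^2/8\big).$$
A probe changes the history of only one copy, and does not increase its $U$ in conditional expectation. The product of the $M$ values of $U$ is therefore a supermartingale under every interleaving. Its final value is $\exp(\theta\sum\overline\Pi)$, where the sum is over the copies.

Apply Markov's inequality with $\theta=g/(2R^2)$. The mean exceeds $\mu-7g/8$ with probability at most $\exp(-Mg^2/(32R^2))=e^{-\Omega(K)}$. □

## C PROOF OF LEMMA 5.6

Let $b_h$ and $Y_h$ be the default and the value of team $h$. Put $\theta=\beta/4$, $\sigma=\beta/(10\Lambda)$ and $D'=20\Lambda D^2\beta_1^3$, where $\beta_1$ is the numerator of $\beta$.

Create a red cycle and a blue cycle with $D'$ nodes each. On these cycles, $f$ is 1 and 0, respectively. All other nodes are blue. For each team, create its members and $D'$ *relays*, each linking to all of its members.

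For every option $A(Y)=a_0+\sum_ha_hY_h$, and for every default viewed as a constant function, create a separate node $v_A$ with $D'$ distinct out-neighbors. A fraction $w_h$ of them are relays of team $h$, a fraction $w_0$ lie on the red cycle, and the rest lie on the blue cycle, where
$$w_h=\frac{2a_h}{\beta^3},\qquad w_0=\frac14+\frac{a_0}{10\Lambda}-\sum_ha_h\Big(\frac12+\frac{b_h}{10\Lambda}\Big).$$
These fractions are multiples of $1/D'$. Since $\sum_ha_h\le\beta^3/4$, the $w_h$ sum to at most $1/2$ over the teams, and $0\le w_0\le7/20$. So the required out-neighbors exist.

Each member has one existing link, to the node of its default. Its candidates lead to the nodes of its options.

Fix the accepted links, and let $Y$ solve the scheme. Assign:

- $\theta+\sigma A(Y)$ to $v_A$;
- $\beta(\theta+\sigma(b_h+y)/2)$ to a member of team $h$ whose holding has value $y$;
- $\beta^2(\theta+\sigma(b_h+Y_h)/2)$ to each relay of team $h$.

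Equation 1 holds directly at members and relays. At $v_A$, its right side is
$$\beta w_0+\sum_ha_h(2\theta+\sigma b_h+\sigma Y_h)=\theta+\sigma A(Y).$$
By uniqueness, the assigned vector is $f$. Finally, $\beta\sigma/2=\beta^2/(20\Lambda)$. □

## D PROOF OF LEMMA 5.7

Fix a copy. Let $H_C=\max_vH_{C,v}$, which is nonnegative because $H_{C,0}=0$. The function
$$\Phi(Y)=\sum_CH_C(Y)+\sum_iW_iK^3Y_i$$
is convex and nondecreasing. Its slope in coordinate $i$ is at most $4sK^2+W_iK^3$. This is $O(K^3)$ for $i\le T$ and $O(K^4)$ for $i>T$.

Below, $e$ denotes a nonnegative error vector with $e_i=O(K^{-4})$ for $i\le T$ and $e_i=O(T^2K^{-5})$ for $i>T$. Such an error changes $\Phi$ by $O(T^2/K)$. No implicit constant depends on $\kappa$.

**Ideal values.** For a choice $u$ of representatives, put
$$Y_i^u=c_iF_{i,j_i,d_i}(c)=c_i+K^{-3}c_i\big(t_i^2-(t_i-j_i)^2\big)+K^{-2}\ell_i\ \ge0,$$
and let $\overline Y$ be the mean of $Y^u$ over $u$. The second sum in $\Phi(Y^u)$ equals the second sum in Equation 2.

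If $c_i=1$, the $i$-th summand of $H_{C,v}(Y^u)$ is $\ell_i^2-(v_i-\ell_i)^2+O(T^2/K)$. If $c_i=0$, it is at most $-v_i^2=\ell_i^2-(v_i-\ell_i)^2$, with equality at $v_i=0$. Any $v\ne\ell$ loses at least 1 in the squared terms and gains at most 1 in $sat_C$. Hence both $H_C(Y^u)$ and $H_{C,\ell}(Y^u)$ equal
$$sat_C(\ell)+\sum_{i\in\mathcal B(C)}\ell_i^2+O(T^2/K).$$
Since $sat_C(\ell)=(1-z_0)z_1\mathbb 1(o\text{ satisfies }C)$, we obtain
$$\Phi(Y^u)=\Pi+O(sT^2/K).\tag{8}$$

**Part (1).** On $\mathcal E$, the filter values satisfy $Y_i=\alpha_iA_i$ with $0\le\alpha_i\le1+O(K^{-5})$. Here $A_i=\nu\rho X_i$ is an average over the slots of block $i$. A slot holding option $(j,d)$ contributes $F_{i,j,d}(Y)$, and a slot holding the default contributes $-2m$.

Let $y=\max(0,\max_iY_i)$. Since $K\ge T^2$, every $F_{i,j,d}(Y)$ is at most $1+3K^{-2}(1+y)$. Thus
$$y\le(1+O(K^{-5}))\big(1+3K^{-2}(1+y)\big).$$
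This gives $y\le1+O(K^{-2})$ and $F_{i,j,d}(Y)\le2$. If some slot of block $i$ holds the default, then $A_i<0$, so $Y_i\le0\le\overline Y_i$. In particular, $Y_h\le c_h+O(K^{-2})$ for every $h$.

By monotonicity,
$$F_{i,j,d}(Y)\le F_{i,j,d}(c)+O(T^2K^{-5})+\mathbb 1(i\le T)\,O(K^{-4}).$$
Averaging this over each block in which all slots hold options gives $Y\le\overline Y+e$.

Gate $C$ contributes at most $(1+O(K^{-5}))H_C(Y)$ to the score, and $H_C(Y)\le H_C(\overline Y+e)=O(1)$. By Jensen's inequality and Equation 8,
$$\text{score}\le\Phi(\overline Y+e)+O(sK^{-5})\le\overline\Pi+O(sT^2/K).$$

**Part (2).** Now $Y^u$ and $\Pi$ do not depend on $u$. Recommend the option of filter $i$ to all its members if $c_i=1$, and to none otherwise. Recommend the option $v=\ell$, restricted to $\mathcal B(C)$, to all members of gate $C$.

On $\mathcal E$,
$$Y_i=(1\pm O(K^{-5}))\,c_iF_{i,j_i,d_i}(Y).$$
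The estimate of Part (1), applied to $\max_i|Y_i|$, shows that this maximum is at most 2. Substituting once gives $|Y_i-c_i|=O(K^{-2})$. Substituting again gives $|Y_i-Y_i^u|\le e_i$.

Gate $C$ contributes $(1\pm O(K^{-5}))H_{C,\ell}(Y)$. By the calculation leading to Equation 8, the score is $\overline\Pi+O(sT^2/K)$.

In both parts the error is $O(1/\kappa)$, which is at most $g/8$ for large $\kappa$. □
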